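# Nearest-Neighbor Active Search Is PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

Active search policies spend a labeling budget to discover members of rare classes, often under a utility with diminishing returns. The known hardness results rely on purpose-built probability models, whereas the policies used in practice plan against a simple $k$-nearest-neighbor ($k$-NN) model. We study the planning problem that this model defines, in which each label is drawn from the model's current prediction.

For every fixed $k\ge3$ and every fixed number of classes, it is PSPACE-hard to distinguish two cases: some policy turns a constant fraction of its $T$ queries into discoveries in expectation, or no policy expects more than $T^\varepsilon$ discoveries. The instances are high-dimensional, with prior target probability of order $1/T$. Unless BPP = PSPACE, no efficient policy on $n$ points has approximation ratio $n^{1-\varepsilon}$ for the linear reward, $n^{1/2-\varepsilon}$ for the square root, or any constant for the logarithm.

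For $k=2$ and the linear reward, we rule out every constant ratio unless NP ⊆ BPP. For $k=1$, we give an efficient constant-factor policy for any number of classes and any nondecreasing concave rewards.

## 1 Introduction

In applications such as drug discovery, a few valuable items must be found in a large pool, and every label is expensive. *Active search* (AS) treats this task as a sequential decision problem (Garnett et al., 2012). A model predicts the unknown labels, and a policy chooses queries to maximize the expected utility of its discoveries. Nguyen and Garnett (2023) extended the framework to several target classes, with concave rewards that favor diverse discoveries.

Theory and practice in this area concern different models. Jiang et al. (2017) and Nguyen and Garnett (2023) proved that no efficient policy has a constant approximation ratio. Their proofs conceal a parity structure inside a model that the policy can only inspect through inference calls. Their policies, ENS and DAS, are instead run with a $k$-NN model. This model conceals nothing: its graph is given, and each prediction is a smoothed average of at most $k$ labels. The existing lower bounds leave open whether these policies, or any others, plan nearly optimally for it.

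We answer this question for every fixed $k$.

| Neighbors | Efficient approximation | Rewards | Assumption |
|---|---|---|---|
| $k=1$ | an absolute constant ratio | nondecreasing, concave | none |
| $k=2$ | no constant ratio | linear | NP ⊄ BPP |
| $k\ge3$ | no ratio below order $f(T)/f(T^\varepsilon)$ | a common nondecreasing, concave $f$ | BPP ≠ PSPACE |

The lower bounds hold for any fixed number of classes. The last is close to the strongest possible, since *every* policy that spends its budget has ratio $O(f(T)/f(1))$. Unless MA = PSPACE, it also applies to polynomial-size policies tailored to each instance with unlimited training time.

Two features of the model drive the main proof. First, its predictions reward some query orders over others, and these small rewards can encode an interactive proof. Second, discoveries spread like a branching process. Near the critical point, a tiny advantage in planning decides whether discoveries continue or die out.

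## 2 Problem Definition

We are given $n$ points $\mathcal X$, a budget $T\le n$, and classes $1,\dots,C$. Class 1 is uninteresting, and members of the other classes are *targets*. If a data set $\mathcal D$ contains $m_c$ members of class $c$, its utility is

$$u(\mathcal D)=\sum_{c>1}f_c(m_c).$$

Each $f_c$ is nondecreasing and concave on $[0,\infty)$, with $f_c(0)=0<f_c(1)$.

Let $\mathrm{NN}(x)$ be the $k$ other points most similar to $x$. We assume that similarity is symmetric and that this set is unambiguous. If $\ell$ of these points are labeled, and $a_c$ of them have class $c$, the model of Nguyen and Garnett (2023) predicts

$$p_c(x\mid\mathcal D)=\frac{\gamma_c+a_c}{1+\ell}.\tag{1}$$

The pseudocounts $\gamma_c$ are positive rationals that sum to one. We write $\gamma=\sum_{c>1}\gamma_c$.

### 2.1 The Bayesian Optimal Policy

The optimal policy is defined by backward induction, with the label of each query drawn from (1). We denote its expected utility by OPT and evaluate all policies under the same dynamics. For rational rewards, a depth-first evaluation of the recursion computes OPT in polynomial space.

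A policy is *efficient* if a randomized polynomial-time algorithm selects its queries. It has *ratio* $\rho$ if it earns at least $\mathrm{OPT}/\rho$ in expectation on every instance.

**Observation 2.1.** *If all $f_c=f$, every policy that makes $T$ queries has ratio $2(k+1)f(T)/f(1)$.*

*Proof.* Until class $c$ is found, each query finds it with probability between $\gamma_c/(k+1)$ and $\gamma_c$. The class therefore contributes at most $f(T)\min\{1,\gamma_cT\}$ to OPT. It contributes at least $f(1)\min\{1,\gamma_cT\}/(2k+2)$ to the given policy. ∎

Rule (1) always defines a Markov decision process, but it need not be the posterior of a joint distribution on labels. The law of the labels can depend on the order of the queries. Our lower bounds use this dependence, and for fixed $k$ any superconstant lower bound must do so.

**Observation 2.2.** *If (1) is the posterior of a joint distribution, the neighbor graph consists of disjoint cliques. Every policy that makes $T$ queries then has ratio $(k+1)^2$.*

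*Proof.* Fix a class and let $g$ be its pseudocount. The probability that given points all have this class cannot depend on their order. A one-way neighbor relation would make it both $g(1+g)/2$ and $g^2$, so the relation is symmetric. An induced path on three points would make it both $g(1+g)^2/4$ and $g^2(2+g)/3$, which differ for $0<g<1$. Hence the components are cliques of size $k+1$.

A query introduces class $c$ to a new clique with probability at most $\gamma_c$. Under any policy, $m_c$ is thus stochastically at most $(k+1)\,\mathrm{Bin}(T,\gamma_c)$. After $T$ queries it is stochastically at least $\mathrm{Bin}(T,\gamma_c/(k+1))$. Two applications of the subadditivity of $f_c$ finish the proof. ∎

### 2.2 Hardness of Approximation

Our main result concerns counts of discoveries, so one construction serves every reward. The points are binary vectors of equal weight. Euclidean distance, cosine similarity and Tanimoto similarity all give them the same neighbors.

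**Theorem 2.3.** *Fix $k\ge3$, $C\ge2$ and a language $\mathcal L\in\mathrm{PSPACE}$. Given a string $\omega$ and a budget $T\ge T_0(C)$, one can construct $n$ points deterministically in time $\mathrm{poly}(|\omega|,T)$, where $T\le n\le qT$ and $q=\mathrm{poly}(|\omega|,\log T)$. The following hold whenever $\gamma_c\ge4C/T$ for all $c>1$.*

1. *If $\omega\in\mathcal L$, there is a policy with budget $T$ that, for each target class, finds at least $T/(11C)$ members with probability at least $1/2$.*
2. *If $\omega\notin\mathcal L$, every policy finds at most $q\gamma T$ targets in expectation, even with an unlimited budget.*

For comparison, querying any fixed list of $T$ points finds $\gamma T$ targets in expectation.

**Corollary 2.4.** *Fix $k\ge3$, $C\ge2$, $\varepsilon\in(0,1)$ and a common reward $f$. Let*

$$\rho(T)=\frac{f(T)}{44\,C\,f(T^\varepsilon)}.$$

*Consider the instances with $n\le T^{1+\varepsilon}$ and $\gamma_c=4C/T$ for $c>1$.*

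1. *Unless* BPP = PSPACE, *no efficient policy has ratio $\rho(T)$ for all large $T$.*
2. *Unless* MA = PSPACE, *the same holds for policies given by polynomial-size circuits, even if a different circuit is chosen for each instance.*

As $\varepsilon$ is arbitrary, this excludes ratio $n^{1-\varepsilon}$ for $f(m)=m$ and ratio $n^{1/2-\varepsilon}$ for $f(m)=\sqrt m$. Both exponents are optimal by Observation 2.1. For $f(m)=\log(1+m)$, it excludes every constant.

The proof has three steps.

1. We build a widget that yields an extra $1/144$ of a discovery, in expectation, when one given point is queried before another.
2. We combine widgets into a gadget whose optimal yield reveals whether $\omega\in\mathcal L$. The relative gap is only inverse polynomial.
3. We connect layers of gadgets so that discoveries in one layer activate gadgets in the next. The reproduction rate exceeds one under optimal play when $\omega\in\mathcal L$, and is below one under all play otherwise.

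Appendix A gives the full argument.

Both the widget and the connections use three neighbors. With two, a different construction gives a weaker bound, proved in Appendix B.

**Theorem 2.5.** *For $k=2$, any fixed $C\ge2$ and the linear reward, no efficient policy has a constant ratio unless* NP ⊆ BPP.

## 3 Efficient Nonmyopic Approximation with One Neighbor

In the remaining case, planning is tractable.

**Theorem 3.1.** *For $k=1$, there is an efficient policy whose ratio is an absolute constant. This holds for any number of classes, any pseudocounts, and any rewards $f_c$ as in Section 2, given as tables of rational values.*

We first bound OPT by a linear program and then turn its solution into a policy. We do not optimize the constant.

### 3.1 Bounding the Optimal Policy

Call the neighbor of a point its *parent*. Similarity would increase strictly around any cycle of three or more parent links. Each component therefore consists of one mutual pair with trees attached.

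Give each point an independent fair coin and an independent *fresh label* with law $(\gamma_c)$. A queried point copies its parent if the parent is labeled and the coin is heads. Otherwise it takes its fresh label. This reproduces (1).

Let $S_x$ count $x$ and the points reachable from it along child links through points whose coins are heads. Its distribution can be computed by convolution along the tree. Put $s_x(t)=\mathbb E\min\{S_x,t\}$.

By concavity, $f_c(m)=\sum_{t=1}^T\beta_{c,t}\min\{m,t\}$ for integers $0\le m\le T$, with all $\beta_{c,t}\ge0$. Consider the program

$$\max\ \sum_{c>1}\sum_{t=1}^T\beta_{c,t}\min\{\mu_c,\phi_c(t)\},\qquad \phi_c(t)=\min\Big\{t,\ \gamma_c\sum_x\pi_xs_x(t)\Big\},\tag{2}$$

over $\pi_x\in[0,1]$ and $\mu_c\ge0$ with $\sum_x\pi_x\le T$ and $\sum_c\mu_c\le T$. It can be written as a linear program of polynomial size.

Its value is at least OPT. For the optimal policy, let $\pi_x$ be the probability of querying $x$, and let $\mu_c=\mathbb E m_c$. Every class-$c$ label descends by copying from a fresh one. When $x$ is selected, its fresh label and the coins of all unlabeled points are independent of the past. Subadditivity of $\min\{\cdot,t\}$ then gives $\mathbb E\min\{m_c,t\}\le\gamma_c\sum_x\pi_xs_x(t)$. The bounds by $t$ and $\mu_c$ are immediate.

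### 3.2 Completing the Algorithm

Solve (2). Let $\tau_c$ be the least $t\in\{1,\dots,T\}$ with $\phi_c(t)\ge\mu_c$, or $T$ if there is none. Since $\phi_c$ is nondecreasing and concave,

$$\min\{\mu_c,\phi_c(t)\}\le\phi_c(\min\{t,\tau_c\}),\qquad \phi_c(\tau_c)\le2\mu_c\ \text{ if }\tau_c\ge2.\tag{3}$$

Root each component at a uniformly random member of its mutual pair. Visit the points in an order that puts ancestors first. At each point $x$ that is still unlabeled, do the following.

1. **Probe.** With probability $\pi_x/32$, query $x$. It has class $c$ with probability at least $\gamma_c/2$. Using an extra random draw, *accept* it for each target class $c$ with probability exactly $\gamma_c/2$, and only if it has that class.
2. **Grow.** If $x$ is accepted for class $c$, query its children, and then the children of any that are accepted, and so on. Accept each with probability exactly $1/2$, and only if it has class $c$. Continue while such children remain and class $c$ has fewer than $\lceil\tau_c/64\rceil$ accepted points in total.

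The policy follows this procedure and stops after $T$ queries.

*Proof of Theorem 3.1.* First let the procedure run without the budget. Growth accepts at most $\tau_c/64$ points for class $c$. In expectation it also accepts at most $\gamma_c\sum_x\pi_xs_x(\tau_c)/64$, and it accepts none if $\tau_c=1$. By (3), the expected number is at most $\mu_c/32$.

The expected number of growth queries is twice this, and probes cost at most $T/32$ in expectation. The total expected cost is thus at most $3T/32$. It reaches $T/2$ with probability at most $3/16$. Also, a point is labeled before its turn only through growth from an ancestor, which has probability at most $\sum_{j\ge1}2^{1-j}/64=1/32$.

Fix $c$ and $t$. Put $t'=\min\{t,\tau_c\}$, $r=\lceil t'/64\rceil$ and $r'=\lceil r/2\rceil$. Let $M$ count the points accepted for class $c$ within the budget. If $\Pr(M\ge r/2)\ge1/4$, then

$$\mathbb E\min\{m_c,t\}\ge t'/512\ge\phi_c(t')/512.$$

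Otherwise, call the turn of $x$ *good* if all of the following hold:

- $x$ is unlabeled;
- fewer than $T/2$ queries have been made;
- class $c$ has fewer than $r/2$ accepted points;
- if $x$ belongs to a mutual pair, it is the root.

A turn is good with probability at least $1-\frac1{32}-\frac3{16}-\frac14-\frac12=\frac1{32}$.

On a good turn, $x$ is accepted for class $c$ with probability $\gamma_c\pi_x/64$. All its descendants are unlabeled, and neither the cap nor the budget prevents $r'-1$ growth queries. Let $Q$ be the number of queries that unlimited growth would make, so that $S_x\le1+Q$. The probe and the first $r'-1$ growth queries accept, in expectation,

$$1+\tfrac12\mathbb E\min\{Q,r'-1\}\ \ge\ \tfrac12s_x(r')\ \ge\ s_x(t')/256$$

points. Summed over good turns, the points counted this way never number more than $r\le t$. Hence $\mathbb E\min\{m_c,t\}\ge2^{-19}\phi_c(t')$, and this bound holds in both cases. Multiply by $\beta_{c,t}$, sum, and apply (3). ∎

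## 4 Related Work

Garnett et al. (2012) formulated Bayesian AS and used the binary form of (1). Jiang et al. (2017) ruled out constant ratios for models accessed through inference calls. Jiang et al. (2019) proved an $\Omega(n^{0.16})$ bound for the variant that minimizes the cost of a given number of discoveries. Nguyen and Garnett (2023) extended the former result to unbounded concave rewards, using a number of classes that grows with the budget. These bounds need no complexity assumption, but they do not apply to (1). We know of no earlier inapproximability result for this model. The second part of Corollary 2.4 applies to learned policies, such as those of Nguyen et al. (2024).

Greedy policies have constant ratios under independent labels (Asadpour and Nazerzadeh, 2016) and under adaptive submodularity (Golovin and Krause, 2011). The latter work also proves a nearly linear lower bound for general adaptive maximization, where the prior and the utility may be designed freely.

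Papadimitriou (1985) connected stochastic planning to PSPACE. Condon et al. (1997) used interactive proofs to obtain PSPACE-hardness of approximation, and Papadimitriou et al. (2021) applied their result to online matching. We follow this approach. Our gadget adapts the classical reductions from satisfiability to vertex cover and from vertex cover to feedback arc set (Karp, 1972; Garey and Johnson, 1979). Phase transitions have been used to prove inapproximability in other settings, notably by Sly (2010).

Order-dependent dynamics also arise in the scheduling of social cascades (Chierichetti et al., 2014). Hartline et al. (2008) proved a related marketing problem NP-hard by encoding an acyclic ordering problem, an idea that we use in both lower bounds. Section 3 uses the method of relaxing a policy to its query probabilities (Guha and Munagala, 2007; Dean et al., 2008). It is related to work on adaptive influence maximization in arborescences (Chen and Peng, 2019).

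## 5 Conclusion

For $k\ge3$, efficient planning under the $k$-NN model admits essentially no better worst-case guarantee than arbitrary querying, unless BPP = PSPACE. Assuming NP ⊄ BPP, a constant ratio for the whole family of concave rewards is possible exactly when $k=1$.

These results concern the planning problem defined by (1), not performance against the true labels of a particular data set. Our hard instances are high-dimensional, and some points are neighbors of many others. It remains open whether fixed dimension permits a constant ratio. The exact ratio for $k=2$ is also open.

## A Hardness of Approximation

We prove Theorem 2.3 and Corollary 2.4.

### A.1 Networks and the Ideal Process

A *network* is a directed acyclic graph in which each point has at most $k$ parents. To make it an AS instance, give each point $v$ a private clique of $k+1$ *dummies*. The neighbors of a dummy are the other members of its clique. The neighbors of $v$ are its parents, filled up to $k$ with its own dummies.

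**Observation A.1.** *These neighbor sets are realized by binary vectors of equal weight, constructible in polynomial time.*

*Proof.* Number the network's points $1,\dots,N$, parents first. For each neighbor $w$ of point $i$, create $N+1-i$ coordinates that equal one exactly on $i$ and $w$. For each pair within a clique, create $N+1$ such coordinates. Add private coordinates to equalize the weights. Every point now has strictly larger overlap with its intended neighbors than with any other point. ∎

In the *ideal process* on a network, labels are positive or negative, and dummies and pseudocounts are ignored. A queried point with $\ell$ labeled parents, $a$ of them positive, becomes positive with probability $a/(1+\ell)$.

A *gadget* $G$ is a network with one parentless point $s$, its *root*, and $J$ designated childless points, its *outputs*. The root starts positive and all other points start unlabeled. Let $\mathrm{val}(G)$ be the largest expected number of positive outputs achievable in the ideal process, with no budget.

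**Observation A.2.**

- *(a) Allowing a player to lower success probabilities does not increase $\mathrm{val}(G)$. Forbidding queries with $a=0$ does not decrease it.*
- *(b) Starting from a point of class $c$, an AS policy can simulate any play of the ideal process so that all positive points have class $c$. This requires that no other neighbor of the points to be queried is already labeled.*

*Proof.* Keep a private record of the play being simulated. Suppose it calls for a query with success probability $p$. If $p=0$, record a negative without querying. Otherwise make the query.

Recorded positives are true successes, and truly labeled neighbors are recorded as labeled. The true success probability $p'$ is therefore at least $p$. After a true success, record a positive with probability $p/p'$, and in all other cases record a negative. The record has the required law. In (b), a success means a label of class $c$. ∎

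For upper bounds, merge the target classes and generate each label from an independent uniform $U\in[0,1]$. With $a$ targets among $\ell$ labeled neighbors, the point is a target if $U\le(a+\gamma)/(1+\ell)$. Call it *spontaneous* if also $U>a/(1+\ell)$.

An *accident* at $v$ is a spontaneous target at $v$ or among its dummies. Fix a policy. Let $A_v$ be the probability of an accident at $v$, and let $P_v$ be the probability that $v$ is found to be a target.

**Observation A.3.** *If the policy makes at most $T'$ queries, then $\sum_vA_v\le\gamma T'$. Moreover,*

$$P_v\le A_v+\tfrac12\sum_{w\text{ parent of }v}P_w.\tag{4}$$

*For a copy of $G$ with root $s$ whose other points have no parents outside the copy,*

$$\sum_{z\text{ output}}P_z\le\mathrm{val}(G)\,P_s+J\sum_{v\in G\setminus\{s\}}A_v.\tag{5}$$

*Proof.* Each query is spontaneous with probability at most $\gamma$. Before an accident at $v$, none of its dummies is a target. The inequality $a/(1+\ell)\le a/2$ then gives (4).

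For (5), follow the copy until the first accident at a non-root point. Treat a spontaneous target as a negative label after which play stops. No point of the copy is positive before $s$ is. Once $s$ is a target, the queries form a play of the ideal process with possibly lowered probabilities, where earlier negatives count as queries with probability zero. By Observation A.2(a), this play yields at most $\mathrm{val}(G)$ positive outputs in expectation. If an accident occurs, we add $J$. ∎

### A.2 Rewarding an Order of Queries

An *item* is a point whose only parent is the root $s$. The labels of items are independent fair coins. By Observation A.2(a), we consider only strategies that make no query with $a=0$. We may also assume that they eventually label every item. Write $u\prec v$ if $u$ is labeled before $v$.

Let $u,v$ be distinct items, and let the *control* $y$ be either $s$ or a third item. The *widget* for "$u$ before $v$" has three new points:

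| Point | Parents |
|---|---|
| $g$ | $u$ |
| $h$ | $u,\ g$ |
| output $z$ | $y,\ h,\ v$ |

The widget is *violated* if $y$ is positive and $v\prec u$. It is *premature* if $u$ or $v$ is labeled before $y$. Put $\kappa=149/288$ if $y=s$, and $\kappa=209/576$ otherwise.

**Observation A.4.** *Under every such strategy,*

$$\Pr(z\text{ positive})\le\kappa-\tfrac1{144}\Pr(\text{violated})+\Pr(\text{premature}).$$

*Any adaptive ordering of the items under which no widget is premature extends to a strategy that attains equality in all widgets at once.*

*Proof.* Queries outside the widget do not change its transition probabilities, so they act only as randomization.

The points $g$ and $h$ can be queried only after $u$ is positive. Let $p$ then be the success probability of $h$. It is $1/2$ while $g$ is unlabeled. Labeling $g$ makes it $1/3$ or $2/3$ with equal probability.

*Positive control.* Suppose $y$ is positive and the other five points are unlabeled. The next move in the widget is $z$, $v$ or $u$.

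- Labeling $z$ is worth $1/2=144/288$.
- Suppose $v$ is labeled. If it is positive, $z$ has probability $2/3$, and labeling $h$ gives $(2+p)/4\le2/3$. If it is negative, $z$ has probability $1/3$, and labeling $h$ gives $(1+p)/4\ge1/3$. This last quantity has mean $3/8$ and is available when $u$ is positive. The move is worth
$$\tfrac12\cdot\tfrac23+\tfrac14\big(\tfrac38+\tfrac13\big)=\tfrac{147}{288}.$$
- Suppose $u$ is labeled. If it is negative, the value is $1/2$, whether or not $z$ waits for $v$. If it is positive, labeling $z$, $h$ or $v$ next is worth, respectively,
$$\tfrac12,\qquad \tfrac23p+\tfrac38(1-p),\qquad \tfrac13+\tfrac{1+p}8.$$
For $p=\frac13,\frac12,\frac23$, the best of these is $\frac12,\frac{25}{48},\frac{41}{72}$. Labeling $g$ first is therefore worth $\frac12(\frac12+\frac{41}{72})=\frac{77}{144}$, which exceeds $\frac{25}{48}$. The move $u$ is worth $\frac12(\frac12+\frac{77}{144})=\frac{149}{288}$.

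A violation requires the first move to be $z$ or $v$. Either loses at least $1/144$ against $149/288$.

*Negative control.* Now suppose $y$ is negative. If $z$ has nonzero probability and an unlabeled parent, its probability is $1/3$. An available parent succeeds with probability at least $1/3$, so labeling it does no harm in expectation. It is thus optimal to label $z$ last, after $u$, $v$ and, if available, $h$. The value is $\frac12\cdot\frac14+\frac12\cdot\frac16=\frac5{24}$ for either order of $u$ and $v$.

*Combining the cases.* If the control is an item and is labeled before $u$ and $v$, then $g,h,z$ are still unlabeled at that time. The two cases are equally likely, and $\frac12(\frac{149}{288}+\frac5{24})=\frac{209}{576}$. In the premature case, we bound the payoff by $1\le\kappa-\frac1{144}+1$.

For equality, follow the given ordering. After each item, let every widget make the optimal moves above until it finishes or needs its next item. ∎

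### A.3 Encoding an Interactive Proof

The protocol of Shamir (1992) has public coins and perfect completeness. Express its final test as a 3-CNF, with auxiliary variables chosen by the prover, and insert unused variables as needed. This gives the following standard form of IP = PSPACE.

> For $\mathcal L\in\mathrm{PSPACE}$, a string $\omega$ can be mapped in polynomial time to a 3-CNF $\varphi(e_1,r_1,\dots,e_R,r_R)$. The variables are set in order, the $e_i$ by a prover and the $r_i$ by fair coins. If $\omega\in\mathcal L$, some prover always satisfies $\varphi$. Otherwise, every prover satisfies it with probability at most $1/2$.

**Observation A.5.** *From $\omega$, one can compute in polynomial time a gadget $G$ with at most three parents per point and a rational $\theta\in[2,J]$ such that:*

- *if $\omega\in\mathcal L$, then $\mathrm{val}(G)\ge\theta$;*
- *if $\omega\notin\mathcal L$, then $\mathrm{val}(G)\le\theta-1/288$.*

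*Proof.* Let $\varphi$ have $M$ clauses. Form the usual vertex cover graph. It has a vertex for each literal, an edge between complementary literals, and a triangle for each clause. Each corner of a triangle is joined to its literal.

Create items $y_1,\dots,y_R$, called *coins*, and two items $w',w''$ for each vertex $w$. Say that $w$ is *bought* if $w''\prec w'$. Add the following widgets, with control $s$ unless stated otherwise.

- **Rigid constraints**, in $H=300(R+M)$ copies each:
  - $y_i$ before $y_j$, for $i<j$;
  - every coin before every $w'$;
  - every coin before $w''$, unless $w$ is a literal of some $e_i$;
  - $w''$ before $x'$, and $x''$ before $w'$, for each edge $wx$.
- **Prices:** $w'$ before $w''$, in two copies for $w\in\{e_i,\bar e_i,r_i\}$ and one copy for all other vertices.
- **Surcharges:** $\bar r_i'$ before $\bar r_i''$, in two copies with control $y_i$.
- **Deadlines:** $w''$ before $y_i$, in one copy for each $w\in\{e_i,\bar e_i\}$.

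The *cost* of a play is the number of violated widgets. Set $r_i=1$ exactly when $y_i$ is positive, and define

$$B_0=4R+2M+\sum_ir_i,\qquad \theta=\sum_{\text{widgets}}\kappa-\frac{\mathbb E B_0}{144}.$$

There are at least $H$ widgets, so $2\le\theta\le J$.

*Suppose $\omega\in\mathcal L$.* For $i=1,\dots,R$, label $w''$ for the literal $w$ of $e_i$ chosen by a winning prover, and then label $y_i$. The resulting assignment satisfies $\varphi$. Hence the true literals and two suitable corners of each triangle form a vertex cover $S$. Label the remaining items in four blocks:

$$w''\ (w\in S),\qquad w'\ (w\notin S),\qquad w''\ (w\notin S),\qquad w'\ (w\in S).$$

No rigid constraint is violated, and no widget is premature. The literals of $e_i$ cost $3$, those of $r_i$ cost $1+r_i$, and each triangle costs $2$. The total is $B_0$, so Observation A.4 gives $\mathrm{val}(G)\ge\theta$.

*Suppose $\omega\notin\mathcal L$.* Fix a strategy, and set $e_i=1$ exactly when $e_i''$ precedes all of $y_i,\dots,y_R$. This value is determined by $r_1,\dots,r_{i-1}$ and by randomness independent of the coins. It therefore defines a prover, and $\varphi$ is false with probability at least $1/2$.

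Consider a play that violates no rigid constraint. The bought vertices form a cover, since an uncovered edge $wx$ would give $w'\prec w''\prec x'\prec x''\prec w'$. The costs are then bounded as follows.

- A literal of $e_i$ that meets its deadline is bought. The two literals of $e_i$ therefore cost at least $3$. Equality requires that exactly one is bought and that it meets its deadline, in which case it is the true literal.
- Buying $r_i$ costs $2$, and buying $\bar r_i$ costs $1+2r_i$. The pair costs at least $1+r_i$, with equality only if the true literal alone is bought.
- A triangle costs at least $2$. If it costs exactly $2$, one corner is unbought, so that corner's literal is bought.

The cost is thus at least $B_0$, and equality implies that $\varphi$ is true.

Only the $2R$ surcharge widgets can be premature, and then a rigid constraint is violated. Since $H\ge B_0+1+288R$, every play satisfies

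$$\text{cost}-144\cdot\#\{\text{premature widgets}\}\ \ge\ B_0+\mathbf 1\{\varphi\text{ is false}\}.$$

Summing Observation A.4 over the widgets gives $\mathrm{val}(G)\le\theta-1/288$. ∎

### A.4 Amplifying the Gap

Put $\theta_0=\theta-1/576$ and $\eta=1/(2304J)$. Then $1\le\theta_0\le J$. The value of $G$ is at least $(1+4\eta)\theta_0$ if $\omega\in\mathcal L$, and at most $(1-4\eta)\theta_0$ otherwise.

Let $K=\lceil4J^2\eta^{-2}\ln T\rceil$. Let $d$ be the least integer with $2^d\ge KJ/\eta$ and $(9/8)^d\ge5J$. Set

$$\lambda=2^{-(3d+2)},\qquad W=\lceil1/(\lambda\theta_0)\rceil.$$

Since $4\cdot8^d/J\le W\le5\cdot8^d$, these choices give

$$JW\le9^d,\qquad W\ge4K,\qquad 1\le W\lambda\theta_0\le1+\eta.\tag{6}$$

A *chain* has $T$ layers. Each layer contains $W$ copies of $G$ and a parentless *hub*, which is a parent of all $W$ roots.

In every layer after the first, each root also has a private *funnel*. This is a complete ternary tree with $9^d$ leaves, directed toward its apex, and the apex is the root's second parent. Each of the $JW$ outputs of the previous layer is joined to its own leaf of every funnel, by a private directed path with $d$ intermediate points.

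The route from an output to a root therefore has $3d+2$ points, counting the root but not the output. Funnels and paths belong to the layer that they feed.

Our network consists of $C-1$ disjoint chains, one for each target class, realized by Observation A.1. No point has more than three parents. As $d=O(\log(KJ/\eta))$, a layer has at most $q_0=\mathrm{poly}(|\omega|,\log T)$ points, including dummies. Thus $T\le n\le Cq_0T$.

**Proof of Theorem 2.3, part 1.** We first describe a *cascade* in the ideal process. Starting from a positive hub, query the $W$ roots of its layer. Each is positive with probability $1/2$. Whenever a layer has at least $K$ positive roots, do the following.

1. Play optimally in $K$ of their gadgets. Let $Z\le KJ$ be the number of positive outputs.
2. For each root of the next layer, try the paths from the positive outputs to its funnel, abandoning each path at its first negative. At the first path whose $d$ points are all positive, continue from its leaf to the root, stopping at any negative. Try no further path for this root.

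By Hoeffding's inequality, $Z\ge(1+3\eta)\theta_0K$ except with probability $\exp(-2K\eta^2/J^2)\le T^{-2}$.

Every point queried in step 2 has exactly one labeled parent, which is positive. Given the outputs, the next roots are therefore positive independently, each with probability

$$\big(1-(1-2^{-d})^Z\big)\,2^{-(2d+2)}\ge(1-\eta)Z\lambda.$$

Here we used $Z2^{-d}\le\eta$. By (6), when the bound on $Z$ holds, the expected number of positive roots is at least

$$(1-\eta)(1+3\eta)K\ge K/(1-\eta).$$

By the Chernoff bound, fewer than $K$ are positive with probability at most $\exp(-\eta^2K/2)\le T^{-2}$. The same bound holds in the starting layer, because $W/2\ge2K$.

Now let $B=\lfloor T/(2C)\rfloor$. For each target class $c$, the policy queries the first $B$ hubs of that class's chain in order, stopping at the first one of class $c$. It then simulates the cascade from that hub for $B$ queries, using Observation A.2(b). The hubs queried earlier are not neighbors of any point in the cascade. The total cost is at most $T$, and the cascade cannot reach the end of the chain.

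For large $T$, we have $B/5\ge T/(11C)$. A suitable hub is then found with probability at least $1-e^{-\gamma_cB}>0.8$. The cascade fails within $B$ queries with probability at most $(2B+1)T^{-2}\le1/T$.

Each query of the cascade has a positive parent and at most three labeled parents, so it succeeds with probability at least $1/4$. The probability of making $B$ such queries with fewer than $B/5$ successes is at most $e^{-B/200}$. For $T\ge T_0(C)$, the policy thus finds at least $T/(11C)$ members of class $c$ with probability at least $1/2$. ∎

**Proof of Theorem 2.3, part 2.** Fix any policy and one chain. Let $Z_t$ be the expected number of target outputs in layer $t$, with $Z_0=0$. Let $\sigma_t$ be the sum of $A_v$ over that layer.

Apply (4) repeatedly through a funnel and its paths. Each of their points has a unique route to the root, so every root $s$ in layer $t$ satisfies $P_s\le\lambda Z_{t-1}+\sigma_t$. By (5) and (6),

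$$Z_t\le\mathrm{val}(G)\,W(\lambda Z_{t-1}+\sigma_t)+J\sigma_t\le(1-\eta)Z_{t-1}+J(W+1)\sigma_t.$$

Summing over the layers gives $\sum_tZ_t\le\eta^{-1}J(W+1)\sum_t\sigma_t$.

The first target found in a layer is either spontaneous or has a target neighbor among the previous layer's outputs. Layer $t$ therefore contains at most $q_0(\sigma_t+Z_{t-1})$ targets in expectation.

Over all chains, $\sum_vA_v\le\gamma n\le Cq_0\gamma T$, whatever the budget. The expected number of targets is thus at most $q\gamma T$, where

$$q=Cq_0^2\big(1+J(W+1)/\eta\big).\qquad∎$$

### A.5 Consequences for Efficient Policies

**Proof of Corollary 2.4.** Let $\mathcal L$ be PSPACE-complete, and set $\gamma_c=4C/T$ for $c>1$. Choose $T$ polynomial in $|\omega|$ and large enough that $4C^2q\le T^\varepsilon$. Then $n\le T^{1+\varepsilon}$. Let $\bar m$ be the expected number of targets found by a policy.

If $\omega\notin\mathcal L$, then $\bar m\le T^\varepsilon$.

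If $\omega\in\mathcal L$, concavity gives $\mathrm{OPT}\ge(C-1)f(T)/(22C)$. A policy with ratio $\rho(T)$ therefore earns at least $2(C-1)f(T^\varepsilon)$. By Jensen's inequality, it earns at most $(C-1)f(\bar m)$. Hence $f(\bar m)\ge2f(T^\varepsilon)$, and concavity forces $\bar m\ge2T^\varepsilon$.

The dynamics (1) can be simulated efficiently, and $O(n^2)$ runs distinguish the two cases with high probability. An efficient policy with ratio $\rho(T)$ would thus place $\mathcal L$ in BPP.

If suitable polynomial-size circuits exist, a prover can send one and a verifier can run the same test. When $\omega\notin\mathcal L$, the bound on $\bar m$ holds for every circuit. This would place $\mathcal L$ in MA. ∎

## B Hardness with Two Neighbors

We prove Theorem 2.5. Suppose that an efficient policy has constant ratio $\rho$ for $k=2$ and the linear reward.

**Observation B.1.** *Let $G$ be a gadget with at most two parents per point, $J\ge40$ outputs, at most $7J$ points, and value $V\ge J/20$. For every fixed $\delta>0$, one can estimate $V$ within a factor $1+\delta$ in randomized polynomial time.*

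*Proof.* Build a tree of copies of $G$ with $L$ levels, in which every output above the last level is the root of a new copy. Let it have $N$ points. Take $N$ disjoint such trees, realize them by Observation A.1, and set $T=2N$ and $\gamma=1/N$.

A policy can query the top roots until one is a target, which happens with probability at least $1/2$. It can then simulate optimal play in every copy of that tree whose root is positive. Hence $\mathrm{OPT}\ge V^L/2$.

For an arbitrary policy, let $Z_t$ be the expected number of target outputs at level $t$. Let $\sigma_t$ sum $A_v$ over the non-root points of the copies at that level. Define $Z_0$ and $\sigma_0$ in the same way for the top roots. Observation A.3 gives

$$\sum_t\sigma_t\le2,\qquad Z_0\le\sigma_0,\qquad Z_t\le VZ_{t-1}+J\sigma_t.$$

Since $J\le20V$, it follows that $Z_t\le40V^t$.

A copy has at most $28J$ points, including dummies. It contains a target only if its root is a target or an accident occurs in it. As $V\ge2$,

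$$\mathrm{OPT}\le28J\Big(2+\sum_{t<L}Z_t\Big)=O(V^L),$$

with an absolute constant.

Simulating the assumed policy thus estimates $V^L$ within a factor $O(\rho)$. Take $L$ to be a large enough constant and extract the $L$th root. ∎

Now take a loopless directed graph with $J\ge40$ arcs and no isolated vertices. Let MAS be the largest number of arcs that point forward in an ordering of its vertices. For some constant $\delta_0>0$, it is NP-hard to estimate MAS within an additive error of $\delta_0J$ (Papadimitriou and Yannakakis, 1991; Arora et al., 1998).

Construct a gadget $G$ as follows.

- The root $s$ has two children $b_1$ and $b_2$.
- Each vertex of the graph becomes a point with parents $b_1,b_2$.
- Each arc $(u,v)$ has a point $g$ with parent $u$, and an output $z$ with parents $g,v$.

Let $G'$ be the gadget obtained by identifying $b_1$ with $s$. Let $V^*$ be the optimal value in $G$ once $b_1$ is negative and $b_2$ is positive.

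By symmetry, the first query in $G$ may be taken to be $b_1$. If it is positive, the remaining game is $G'$. If it is negative, the only available query is $b_2$. Therefore

$$\mathrm{val}(G)=\tfrac12\mathrm{val}(G')+\tfrac14V^*.\tag{7}$$

In the game defining $V^*$, each vertex is positive with probability $1/3$. Consider one arc $(u,v)$. Neither $g$ nor $z$ can be queried before one of $u,v$ is.

- Suppose $v$ comes first. If it is positive, $z$ is worth $1/2$, whether or not it waits for $g$. Otherwise it is worth $\frac13\cdot\frac12\cdot\frac13$. The total is $\frac16+\frac1{27}=\frac{22}{108}$.
- Suppose $u$ comes first. If it is negative, $z$ is worth $1/6$. If it is positive, labeling $g$ next is worth $\frac14+\frac1{18}=\frac{11}{36}$, while labeling $v$ next is worth $\frac16+\frac19=\frac{10}{36}$. The total is $\frac23\cdot\frac16+\frac13\cdot\frac{11}{36}=\frac{23}{108}$.

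Every strategy thus earns at most $\frac{22}{108}+\frac1{108}\Pr(u\prec v)$ from this arc. A fixed ordering of the vertices attains these values for all arcs at once, so

$$V^*=\frac{22J+\mathrm{MAS}}{108}.$$

Both gadgets have at most $7J$ points. By (7), $\mathrm{val}(G)\ge V^*/4\ge J/20$. Labeling the vertices and then the outputs shows that $\mathrm{val}(G')\ge J/4$.

Observation B.1 therefore estimates both values within any fixed fraction of $J$. By (7), it does the same for $V^*$, and hence for MAS. This implies NP ⊆ BPP. ∎
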